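\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}_{\pi}}
\newcommand{\wb}{\overline{w}}
\newcommand{\te}{\tilde{\eta}}
\newcommand{\rc}{\rho_{\circ}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{Maximal Correlation Determines the Divergence of\\
Federated Learning Agents under Label Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local training makes the models of federated learning (FL) agents drift apart, and
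convergence guarantees rest on bounding this divergence. For label-skewed data, existing
bounds have two shortcomings: 1) those based on distances between label histograms ignore
how the agents' deviations line up; 2) those based on gradient or Hessian dissimilarity
ignore that all agents mix the same class losses. We show that the divergence is governed
by the maximal correlation $\rho$ between agent and label. For convex class losses, exact
gradients and \emph{every} collection of histograms, its worst-case value is exactly
$\rho^2G^2(\sum_t\eta_t)^2$, where $\eta_t$ are the learning rates and $G^2$ bounds the
second moment of the class gradients along the trajectory. We extend the bound to
stochastic gradients, non-convex losses and unbounded gradients. This corrects and
sharpens the main theorem of \citet{pang}. We then prove matching upper and lower bounds
on the convex rate of FedAvg under label skew. With $R$ rounds of $E$ local steps,
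smoothness $L$ and initial distance $B$, the optimization term is at most of order
$(1/E+\rho^2)LB^2/R$. For large $R$, no guarantee based on Hessian dissimilarity alone
can improve on $LB^2/R$.
\end{abstract}

\section{Introduction}

In federated learning (FL), agents train on private data and a server periodically
averages their models \citep{mcmahan}. When the agents hold the labels in different
proportions, their models separate between two averaging steps. The mean squared distance
to the average after $n$ local steps, written $D_n$, is called the \emph{divergence term}
or consensus error. Data heterogeneity enters most analyses of FedAvg through this term.

\citet{pang} base an incentive mechanism on a bound for it. Let $p_k$ be the weight of
agent $k$, and let $\delta_k$ be the distance from its label histogram to a reference
histogram. Their main result (Theorem~2 there) asserts that, throughout a round of $E$
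steps with current learning rate $\eta$,
\begin{equation}\label{eq:pang}
D_n\le 16(E-1)G^2\eta^2(1+2\eta L)^{2(E-1)}\,\Psi,
\qquad \Psi=4\sum\nolimits_k p_k\delta_k^2 .
\end{equation}
This bound is exponential in $E$ even for convex losses, it needs bounded gradients, and
it scores each agent in isolation. It also fails as printed (Remark~\ref{rem:false}), so
no valid bound can lie below it everywhere. The strongest general analyses
\citep{patel25,patel26} avoid these problems, but they make no use of the label structure.
We therefore ask: \textit{Which property of the label histograms determines how far the
agents drift apart, and how much does it slow down training?}

We answer by conditioning on the label. Given the label, all agents descend the same loss.
Our contributions are as follows.
\begin{itemize}
\item We bound the divergence by the maximal correlation $\rho$ between agent and label,
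with or without convexity and with stochastic gradients (Theorem~\ref{thm:main}). For
convex class losses and exact gradients, the bound is attained for every collection of
histograms (Theorem~\ref{thm:exact}). With $I$ labels, $\rho^2$ can be $I-1$ times
smaller than $\Psi$.
\item We remove the gradient bound and find the resulting divergence up to a universal
constant (Theorems~\ref{thm:free} and~\ref{thm:exact}). The part caused by differing
curvature eventually grows at most linearly in $n$, where Hessian dissimilarity gives
quadratic growth.
\item We determine the convex rate of FedAvg under label skew (Theorems~\ref{thm:rate}
and~\ref{thm:lower}). In its optimization term, skew acts only by capping the number of
useful local steps. There is no cap if every agent holds at least half the pooled share
of every label.
\end{itemize}

\section{Related Work}

\textbf{Label-based bounds}\quad \citet{zhao} compared FedAvg with centralized training
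through the $\ell_1$ distance between label histograms, and \eqref{eq:pang} follows that
approach. \citet{sun} use total variation distances to study stability. \citet{nair}
assume bounded class gradients and obtain a drift term proportional to
$I\sum_kp_k\|p^{(k)}-\bar p\|^2$, where $p^{(k)}$ and $\bar p$ are the local and pooled
histograms. This is at least $\Psi$ with reference $\bar p$. All these measures aggregate
per-agent distances.

\textbf{Gradient dissimilarity}\quad A gradient bound alone gives $D_n=O(\eta^2n^2G^2)$
\citep{stich,li}. For convex losses, \citet{woodworthb} obtain
$O(\eta^2n^2\bar\zeta^2+\eta^2n\sigma^2)$, where $\sigma^2$ is the noise variance and
$\bar\zeta$ bounds the gap between local and global gradients on the whole space. Under
the hypotheses of \eqref{eq:pang}, $\bar\zeta$ can be infinite. \citet{khaled} and
\citet{koloskova} need only the dissimilarity $\zeta$ at the optimum, but their
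optimization term $LB^2/R$ gains nothing from local steps. This is unavoidable under their
assumptions \citep{patel24}.

\textbf{Hessian dissimilarity}\quad The closest results are those of
\citet{patel25,patel26}. They assume in addition that the gaps between local and global
gradients are $\tau$-Lipschitz in mean square. Table~\ref{tab} lists the convex rates.
By the lower bound of \citet{patel26}, once $R\ge(L/\tau)^2$ no guarantee in terms of
$\tau$ improves on $LB^2/R$. Ours does so for every $R$, because it uses structure that
$\tau$ does not record. On an instance with very small $\tau$, their bound can still be
the better one.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Type & Optimization term\\
\midrule
\citet{koloskova,patel24} & tight & $\frac{LB^2}{R}$\\[4pt]
\citet{patel26} & upper &
$\frac{LB^2}{ER}+\min\big\{\frac{(L\tau^2)^{1/3}B^2}{R^{2/3}},\frac{\tau B^2}{\sqrt R}\big\}$\\[4pt]
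\citet{patel26} & lower, given $\tau$ &
$\frac{LB^2}{ER}+\min\big\{\frac{LB^2}{R},\frac{\tau B^2}{\sqrt R}\big\}$\\[4pt]
Theorems~\ref{thm:rate} and~\ref{thm:lower} & tight, given $\rc$ &
$\frac{LB^2}{ER}+\frac{\rc^2LB^2}{R}$\\
\bottomrule
\end{tabular}
\caption{The part of the convex FedAvg rate that remains when $\zeta=\sigma=0$. The upper
bound $\tau B^2/\sqrt R$ needs a uniform version of the assumption on $\tau$. The quantity
$\rc$ (Definition~\ref{def:rho}) satisfies $\rc^2\le\rho^2\le2\max_k\delta_k$.}
\label{tab}
\end{table}

\section{Problem Formulation}

\subsection{Preliminaries}

\textbf{The label-skew model}\quad We use the model of \citet{pang}. There are $N$ agents
with weights $p_k>0$ summing to one, and $I$ labels. Agent $k$ has label histogram
$p^{(k)}$. The \emph{class loss} $f_i:\mathbb{R}^d\to\mathbb{R}$ is the expected loss on a
sample with label $i$, and it is the same for all agents. The local and global objectives
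are
\[
F_k=\sum\nolimits_i p^{(k)}_if_i,\qquad
F=\sum\nolimits_kp_kF_k=\sum\nolimits_i\bar p_if_i,\qquad
\text{where }\bar p=\sum\nolimits_kp_kp^{(k)} .
\]
We discard labels with $\bar p_i=0$. In a round of FedAvg, all agents start from a common
point $w_0$ and perform $w^k_{t+1}=w^k_t-\eta_tg^k_t$ for $t=0,\dots,E-1$. Put
$\wb_t=\sum_kp_kw^k_t$. The next round starts from $\wb_E$. The divergence term is
\[
D_n=\E\sum\nolimits_kp_k\|w^k_n-\wb_n\|^2,\qquad 0\le n\le E .
\]

\textbf{Assumptions}\quad The first two assumptions are in force throughout. The third is
used only where stated.

\begin{assumption}[Smoothness]\label{as:L}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
Given the past, $g^1_t,\dots,g^N_t$ are independent, and $g^k_t$ has mean
$\nabla F_k(w^k_t)$ and variance at most $\sigma_k^2$.
\end{assumption}

\begin{assumption}[Bounded gradient along the trajectory]\label{as:G}
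At every step $t$ before the one under consideration,
$\E\sum_{k,i}p_kp^{(k)}_i\|\nabla f_i(w^k_t)\|^2\le G^2$.
\end{assumption}

We write $\sigma^2=\sum_kp_k\sigma_k^2$, $\bar\sigma^2=\sum_kp_k^2\sigma_k^2$ and
$\tilde\sigma^2=\sigma^2-\bar\sigma^2$. Assumption~\ref{as:G} has two stronger forms.
The \emph{per-agent form} requires $\E\sum_ip^{(k)}_i\|\nabla f_i(w^k_t)\|^2\le G^2$ for
each $k$. It follows by Jensen's inequality from the bound on single-sample gradients that
\citet{pang} assume. The \emph{per-class form} requires $\|\nabla f_i(w^k_t)\|\le G$ for
all $i,k$. It is the form their proof uses.

\subsection{Quantifying the Non-iid Degree}

The non-iid degree of \citet{pang} is $\delta_k=\frac12\sum_i|p^{(k)}_i-p^{(c)}_i|$, the
total variation distance to a reference histogram $p^{(c)}$. Our bounds allow any
reference, and our examples take $p^{(c)}=\bar p$. We consider all agents jointly. Let
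$(K,Y)$ be a random agent and label with law $\pi(k,i)=p_kp^{(k)}_i$. We call $\pi$ the
\emph{profile}, and write $\Ep$ for expectation over $(K,Y)$ only.

\begin{definition}\label{def:rho}
Let $u(K)$ and $v(Y)$ range over real functions with mean zero and variance at most one.
The \emph{maximal correlation} is $\rho=\max_{u,v}\Ep[u(K)v(Y)]$. Its \emph{bounded} and
\emph{reweighted} variants are given by
\[
\gamma^2=\max_{v_i\in\mathbb{R}^I,\ \|v_i\|\le1}\
\sum_kp_k\Big\|\sum_i(p^{(k)}_i-\bar p_i)v_i\Big\|^2,
\qquad
\rc^2=\min_\phi\max_u\ \Ep\Big[\Ep[\phi(K,Y)u(K)\mid Y]^2\Big],
\]
where $\phi$ ranges over functions with $0\le\phi\le2$ and $\Ep[\phi\mid Y]=1$.
\end{definition}

Maximal correlation is a classical measure of dependence \citep{renyi}. It is the second
singular value of the matrix with entries $\pi(k,i)/\sqrt{p_k\bar p_i}$
\citep{witsenhausen}, so it can be computed from label counts before training.

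\begin{lemma}\label{lem:compare}
For every profile,
\[
\gamma^2\le\min\{\rho^2,\Psi\},\qquad
\rc^2\le\rho^2\le\min\Big\{2\max_k\delta_k,\ \frac{\Psi}{2\min_i\bar p_i}\Big\}.
\]
Moreover, $\rc=0$ if $p^{(k)}_i\ge\bar p_i/2$ for all $k$ and $i$.
\end{lemma}

Two profiles, both with equal weights, serve as running examples.

\begin{example}[$m$ labels per agent]\label{ex:m}
There is one agent for each $m$-element set of labels, and its histogram is uniform on
that set. Then $\delta_k=1-m/I$. For any $v$, $\Ep[v(Y)\mid K]$ is the mean of a sample of
size $m$ drawn without replacement. Hence $\rho^2=\frac{I-m}{m(I-1)}\le\frac1m$.
\end{example}

\begin{example}[Private labels]\label{ex:private}
Let $\omega\in(0,1]$. Half of the agents have histogram $(\omega,0,1-\omega)$, and the
others have $(0,\omega,1-\omega)$. Then $\delta_k=\omega/2$. Taking $u=\pm1$ on the two
halves shows $\rc^2\ge\omega$, so Lemma~\ref{lem:compare} gives $\rc^2=\rho^2=\omega$.
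\end{example}

\section{Convergence Analysis of FL}

We first bound the divergence term, with and without Assumption~\ref{as:G}, and then turn
to the convergence rate. Proofs are in Appendix~\ref{app}.

\subsection{Revisiting the Divergence Bound}

\begin{theorem}[Divergence bound]\label{thm:main}
Let Assumption~\ref{as:G} hold and let $\mu\ge0$. Choose $\alpha_t$ by any applicable case:
\begin{itemize}
\item[(a)] $\alpha_t=1+\eta_tL$, with no further condition;
\item[(b)] $\alpha_t=1-\eta_t\mu+\eta_t\rho L$, if every $F_k$ is $\mu$-strongly convex
and $\eta_t\le2/(L+\mu)$;
\item[(c)] $\alpha_t=\sqrt{\rho^2+(1-\rho^2)(1-\eta_t\mu)^2}\le1$, if every $f_i$ is
$\mu$-strongly convex and $\eta_t\le2/(L+\mu)$.
\end{itemize}
Put $a_t=\eta_t\prod_{t<j<n}\alpha_j$, $A_n=\sum_{t<n}a_t$ and
$C_n=(\sum_{t<n}a_t^2)^{1/2}$. Then
\begin{equation}\label{eq:main}
\boxed{\ \sqrt{D_n}\ \le\ \rho\,G\,A_n+\tilde\sigma\,C_n .\ }
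\end{equation}
Under the per-class form of Assumption~\ref{as:G}, the factor $\rho G$ may be replaced by
$\gamma G$.
\end{theorem}

Case (a) is the setting of \eqref{eq:pang}, and case (b) adds the standing convexity
assumption of \citet{pang}. Case (c) asks for more, but it holds with $\mu=0$ whenever the
per-sample loss is convex. For a constant learning rate it then reads
$\sqrt{D_n}\le\eta(\rho Gn+\tilde\sigma\sqrt n)$, with no exponential factor.

The proof splits the spread of the local models into a part within labels and a part
between labels. A convex gradient step cannot expand the first part. New divergence is
created only by the average gradient of each label, and at most a fraction $\rho$ of its
spread reaches the agents. Cases (a) and (c) evaluate gradients only at the agents' own
iterates, so no global dissimilarity bound is needed.

Theorem~\ref{thm:main} also gives the correct statement in terms of the $\delta_k$ alone.

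\begin{corollary}\label{cor:delta}
In case (a), and in case (c) with $\mu=0$,
\[
\sqrt{D_n}\le\tilde\sigma C_n+2GA_n\cdot
\begin{cases}
\big(\sum_kp_k\delta_k^2\big)^{1/2}&\text{under the per-class form,}\\[2pt]
\big(\sum_kp_k\delta_k\big)^{1/2}&\text{under the per-agent form.}
\end{cases}
\]
\end{corollary}

\begin{remark}[Two corrections to \eqref{eq:pang}]\label{rem:false}
Use exact gradients and a constant learning rate. First take two equally weighted agents
with histograms $(\frac12\pm\delta,\frac12\mp\delta)$, and let $f_1(x)=Gx=-f_2(x)$. Then
$D_{E-1}=\Psi G^2\eta^2(E-1)^2$. This violates \eqref{eq:pang} for $E\ge18$ and small
$\eta$. Adding $\mu x^2/2$ to both losses and starting at $0$ changes both sides by a
factor $1+o(1)$ as $\eta\to0$, so strong convexity does not help. The factor $E-1$ must
therefore be squared.

Second, take Example~\ref{ex:private} with $f_1(x)=Gx/\sqrt\omega=-f_2(x)$ and $f_3=0$.
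Each agent's single-sample gradient has second moment $G^2$, and
$D_n=2G^2\eta^2n^2\sum_kp_k\delta_k$. Under the assumption that \citet{pang} state, the
dependence on $\delta_k$ is therefore linear, and Corollary~\ref{cor:delta} bounds $D_n$
to within a factor of two.
\end{remark}

\subsection{Divergence Without Bounded Gradients}\label{sec:free}

For the rest of this section, the class losses are convex and Assumption~\ref{as:G} is
dropped. We assume that $F$ has a minimizer $w^*$, with value $F^*$, such that the
starting point is within distance $B$ of $w^*$ and
$\sum_kp_k\|\nabla F_k(w^*)\|^2\le\zeta^2$. One may always take
$\zeta^2=\rho^2\sum_i\bar p_i\|\nabla f_i(w^*)\|^2$.

\begin{theorem}\label{thm:free}
Consider one round with constant learning rate $\eta\le1/L$, and put $\ell=L\eta n$. Then
\[
\sqrt{D_n}\ \le\ \eta n\zeta+\eta\sqrt n\,\sigma+B\min\{\rho\ell,\ \rho\sqrt\ell,\ 1\}.
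\]
\end{theorem}

\textbf{Connections with Hessian dissimilarity}\quad The parameter $\tau$ bounds the
gradient gap at $w$ by $\zeta+\tau\|w-w^*\|$, which leads to a last term of order
$\tau\eta nB$. Under label skew $\tau\le\rho L$. In Example~\ref{ex:m} with $I=2m$, taking
$f_i(x)=Lx^2/2$ for half the labels and $f_i=0$ for the rest gives $\tau=\rho L/2$. That
route thus yields $\rho\ell B$. Theorem~\ref{thm:free} lowers this contribution to $D_n$
by the factor $\ell$ when $\ell\ge1$, which is a factor $n$ at $\eta=1/L$.

\subsection{The Convergence Rate}

Standard analyses charge $LD_n$ for replacing the local models by their average. Under
label skew, only a fraction $\rc^2$ of that charge is needed. Let
\[
H_k(w)=F_k(w)-F_k(w^*)-\langle\nabla F_k(w^*),w-w^*\rangle\ \ge0 .
\]

\begin{lemma}[Cost of averaging]\label{lem:avg}
For any points $w^1,\dots,w^N$ with weighted average $\wb$,
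\[
F(\wb)-F^*\le4\sum\nolimits_kp_kH_k(w^k)+\rc^2L\sum\nolimits_kp_k\|w^k-\wb\|^2 .
\]
\end{lemma}

Let $\hat w$ be the mean of $\wb_1,\dots,\wb_E$ over $R$ rounds. The server obtains it by
averaging the agents' running means. Put $s^2=\zeta^2+\sigma^2/E$ and
\begin{equation}\label{eq:rate}
\mathcal R=\Big(\frac1E+\rc^2\Big)\frac{LB^2}{R}+\frac{\bar\sigma B}{\sqrt{ER}}
+\min\Big\{\frac{sB}{\sqrt R},\ \frac{(Ls^2B^4)^{1/3}}{R^{2/3}}\Big\}.
\end{equation}

\begin{theorem}[Convergence of FedAvg]\label{thm:rate}
Let $E\ge2$, let the learning rate be a constant $\eta\le1/(16L(1+E\rc^2))$, and put
$\te=\eta E$. For a universal constant $C$,
\begin{equation}\label{eq:fixed}
\E F(\hat w)-F^*\le
C\Big(\frac{B^2}{\te R}+\eta\bar\sigma^2+\te s^2\min\{1,L\te\}\Big).
\end{equation}
A choice of $\eta$ that depends only on the parameters in \eqref{eq:rate} gives
$\E F(\hat w)-F^*=O(\mathcal R)$.
\end{theorem}

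The last two terms of $\mathcal R$ have forms known from earlier work
\citep{woodwortha,koloskova,patel26}. The first term is new. For identical agents,
$\mathcal R$ is the rate of \citet{woodwortha}. Giving each agent its own label covers
arbitrary convex objectives and recovers the rate of \citet{koloskova}.

Between these extremes, agents with $m$ labels each (Example~\ref{ex:m}) have optimization
term $O(LB^2/(mR))$ once $E\ge m$, although their $\delta_k$ may be close to one. For
histograms $(\frac34,\frac14)$ and $(\frac14,\frac34)$ with equal weights, $\rc=0$ and the
term is $LB^2/(ER)$. Here $\tau$ can equal $L/4$, in which case the earlier bounds in
Table~\ref{tab} give only $LB^2/R$.

\begin{corollary}\label{cor:sc}
Suppose also that $F$ is $\mu$-strongly convex and that the initial error is at most
$\varepsilon_0$. For $\varepsilon\le\varepsilon_0/2$, FedAvg restarted from its own output
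reaches expected error $\varepsilon$ in
\[
O\Big(\Big[1+\frac L\mu\Big(\frac1E+\rc^2\Big)\Big]\log\frac{\varepsilon_0}{\varepsilon}
+\frac{\bar\sigma^2}{\mu E\varepsilon}
+\min\Big\{\frac{s^2}{\mu\varepsilon},\frac{s\sqrt L}{\mu\sqrt\varepsilon}\Big\}\Big)
\quad\text{rounds.}
\]
\end{corollary}

\section{Tightness Characterization}

\subsection{The Worst-case Divergence}

\begin{theorem}[Tightness of the divergence bounds]\label{thm:exact}\leavevmode
\begin{itemize}
\item[(i)] Fix any profile and any learning rates $\eta_t\le2/L$. With exact gradients,
the maximum of $D_n$ over convex class losses satisfying Assumption~\ref{as:G} is
\[
\rho^2G^2\Big(\sum\nolimits_{t<n}\eta_t\Big)^2 .
\]
Under the per-class form, and for $d\ge I$, it is $\gamma^2G^2(\sum_{t<n}\eta_t)^2$. With
noise, the bound on $D_n$ from case (c) with $\mu=0$ is attained to within a factor of two.
\item[(ii)] Fix any profile and any learning rates. Let $A_n$ be as in case (a), and put
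$\Pi=\prod_{t<n}(1+\eta_tL)$. Some non-convex instance with exact gradients satisfies
Assumption~\ref{as:G} and has $D_n\ge\rho^2G^2A_n^2/(1+\rho^2\Pi^2)$.
\item[(iii)] In Example~\ref{ex:m} with $I=2m$, Theorem~\ref{thm:free} is attained up to a
universal constant for all $m$, $n$, $B$, $\zeta$, $\sigma$ and $\eta\le1/L$.
\end{itemize}
\end{theorem}

By part (ii), the exponential growth in case (a) is necessary, and its base $1+\eta_tL$ is
correct as long as $\rho\Pi\le1$.

\begin{remark}[Consequence for payment design]
Let $I=2m$. In Example~\ref{ex:m}, every $\delta_k$ equals $\frac12$, so $\Psi=1$, while
$\rho^2=1/(I-1)$. Now let two equal groups of agents hold complementary halves of the
labels. Again every $\delta_k$ equals $\frac12$, but $\rho=1$. A payment rule that depends
only on the $\delta_k$ treats these two federations alike, although their worst-case
divergences differ by the factor $I-1$.
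\end{remark}

\subsection{The Worst-case Rate}

\begin{theorem}[Tightness of the rate]\label{thm:lower}
There is a universal $c>0$ with the following property. Take the profile of
Example~\ref{ex:private} with any even $N$ and any $\omega=\rc^2\in(0,1]$. For all $E\ge2$,
$R\ge1$, $L,B>0$, $\zeta\ge0$, $\sigma_k\equiv\sigma\ge0$ and every constant learning rate
$\eta>0$, some instance satisfying the conditions of Section~\ref{sec:free} has
\[
\E F(\hat w)-F^*\ge c\min\{LB^2,\mathcal R\}.
\]
\end{theorem}

The starting point has error at most $LB^2/2$. Theorems~\ref{thm:rate} and~\ref{thm:lower}
therefore match for all parameter values. Since $\omega=2\delta_k$ in this profile, they
also show that $(1/E+\delta)LB^2/R$ is the tight optimization term under the constraint
$\max_k\delta_k\le\delta$, for $0<\delta\le\frac12$.

\section{Conclusion}

Under label skew, the maximal correlation between agent and label gives the exact
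worst-case divergence for convex class losses, and a reweighted version of it gives the
tight rate of FedAvg. Both depend only on label counts, so a learner could use them to
recruit or reward agents. The divergence formula is exact for each profile. The lower
bound on the rate is narrower: it concerns the worst profile with a given $\rc$, a constant
learning rate and the averaged output. The rate for each individual profile remains open,
as does the exact non-convex divergence when $\rho\Pi>1$.

\begin{thebibliography}{99}\small
\bibitem[Glasgow et~al.(2022)]{glasgow} M.~Glasgow, H.~Yuan, and T.~Ma. Sharp bounds for
federated averaging (local SGD) and continuous perspective. In \emph{AISTATS}, 2022.
\bibitem[Hardt et~al.(2016)]{hardt} M.~Hardt, B.~Recht, and Y.~Singer. Train faster,
generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem[Khaled et~al.(2020)]{khaled} A.~Khaled, K.~Mishchenko, and P.~Richt\'arik. Tighter
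theory for local SGD on identical and heterogeneous data. In \emph{AISTATS}, 2020.
\bibitem[Koloskova et~al.(2020)]{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi,
and S.~Stich. A unified theory of decentralized SGD with changing topology and local
updates. In \emph{ICML}, 2020.
\bibitem[Li et~al.(2020)]{li} X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang. On the
convergence of FedAvg on non-IID data. In \emph{ICLR}, 2020.
\bibitem[McMahan et~al.(2017)]{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and
B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized
data. In \emph{AISTATS}, 2017.
\bibitem[Nair et~al.(2026)]{nair} A.~Nair M, J.~Harshan, and A.~Datta. Fast convergence
through distributed augmentation for class-imbalanced federated learning.
arXiv:2610.05279, 2026.
\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex
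Optimization}. Kluwer, 2004.
\bibitem[Pang et~al.(2025)]{pang} J.~Pang, J.~Wei, Y.~Hua, C.~Qian, and Y.~Liu.
Incentivizing high-quality participation from federated learning agents.
arXiv:2506.16731, 2025.
\bibitem[Patel et~al.(2024)]{patel24} K.~K. Patel, M.~Glasgow, A.~Zindari, L.~Wang,
S.~Stich, Z.~Cheng, N.~Joshi, and N.~Srebro. The limits and potentials of local SGD for
distributed heterogeneous learning with intermittent communication. In \emph{COLT}, 2024.
\bibitem[Patel et~al.(2025)]{patel25} K.~K. Patel, A.~Zindari, S.~Stich, and L.~Wang.
Revisiting consensus error: A fine-grained analysis of local SGD under second-order data
heterogeneity. In \emph{NeurIPS}, 2025.
\bibitem[Patel et~al.(2026)]{patel26} K.~K. Patel, R.~Islamov, S.~Stich, A.~Lucchi,
E.~Gorbunov, and L.~Wang. What's in a smoothness constant? Tighter rates for local SGD
with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
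\bibitem[R\'enyi(1959)]{renyi} A.~R\'enyi. On measures of dependence. \emph{Acta Math.
Acad. Sci. Hungar.}, 10:441--451, 1959.
\bibitem[Stich(2019)]{stich} S.~Stich. Local SGD converges fast and communicates little.
In \emph{ICLR}, 2019.
\bibitem[Sun et~al.(2024)]{sun} Z.~Sun, X.~Niu, and E.~Wei. Understanding generalization of
federated learning via stability: Heterogeneity matters. In \emph{AISTATS}, 2024.
\bibitem[Witsenhausen(1975)]{witsenhausen} H.~Witsenhausen. On sequences of pairs of
dependent random variables. \emph{SIAM J. Appl. Math.}, 28:100--113, 1975.
\bibitem[Woodworth et~al.(2020a)]{woodwortha} B.~Woodworth, K.~K. Patel, S.~Stich, Z.~Dai,
B.~Bullins, B.~McMahan, O.~Shamir, and N.~Srebro. Is local SGD better than minibatch SGD?
In \emph{ICML}, 2020.
\bibitem[Woodworth et~al.(2020b)]{woodworthb} B.~Woodworth, K.~K. Patel, and N.~Srebro.
Minibatch vs local SGD for heterogeneous distributed learning. In \emph{NeurIPS}, 2020.
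\bibitem[Zhao et~al.(2018)]{zhao} Y.~Zhao, M.~Li, L.~Lai, N.~Suda, D.~Civin, and
V.~Chandra. Federated learning with non-IID data. arXiv:1806.00582, 2018.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Notation and Standard Facts}

For a vector-valued function $Z$ of $(K,Y)$, write $\|Z\|_\pi^2=\Ep\|Z\|^2$ and
$\Var(Z)=\sd(Z)^2=\|Z-\Ep Z\|_\pi^2$. Definition~\ref{def:rho}, applied to each
coordinate, gives for all vector-valued $u$ and $v$
\begin{equation}\label{eq:contract}
\sd(\Ep[v(Y)\mid K])\le\rho\sd(v),\qquad \sd(\Ep[u(K)\mid Y])\le\rho\sd(u).
\end{equation}
The first inequality yields the bounds on $\zeta$ and $\tau$ quoted in
Section~\ref{sec:free}. If $\rho>0$, a maximizing pair $u,v$ in Definition~\ref{def:rho}
has unit variances, and equality in Cauchy--Schwarz gives
\begin{equation}\label{eq:pair}
\Ep[v\mid K]=\rho u,\qquad \Ep[u\mid Y]=\rho v .
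\end{equation}

We use two standard consequences of the inequalities in \citet[Section~2.1]{nesterov}.
If $h$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and $\eta\le2/(L+\mu)$, then
$w\mapsto w-\eta\nabla h(w)$ is $(1-\eta\mu)$-Lipschitz. Comparing trajectories through
this fact is familiar from \citet{hardt} and \citet{woodworthb}. If $h$ is convex and
$L$-smooth with minimum $h(0)=0$, then
\begin{equation}\label{eq:self}
\|\nabla h(w)\|^2\le2Lh(w),\qquad
\langle\nabla h(w),w\rangle\ge h(w)+\tfrac1{2L}\|\nabla h(w)\|^2 .
\end{equation}

In the proofs of Theorem~\ref{thm:free}, Lemma~\ref{lem:avg} and Theorem~\ref{thm:rate},
we translate so that $w^*=0$. We put $z_k=\nabla F_k(0)$ and
$h_i(w)=f_i(w)-f_i(0)-\langle\nabla f_i(0),w\rangle$. Then
\[
H_k=\sum\nolimits_ip^{(k)}_ih_i,\quad \nabla F_k=\nabla H_k+z_k,\quad
\sum\nolimits_kp_kz_k=0,\quad F-F^*=\sum\nolimits_kp_kH_k=\sum\nolimits_i\bar p_ih_i,
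\]
and \eqref{eq:self} applies to $h_i$, $H_k$ and $F-F^*$.

\begin{lemma}\label{lem:rec}
Let nonnegative numbers satisfy $r_{t+1}^2\le(\alpha_tr_t+c_t)^2+b_t^2$. Define $x_0=r_0$,
$x_{t+1}=\alpha_tx_t+c_t$, $y_0=0$ and $y_{t+1}=(\alpha_t^2y_t^2+b_t^2)^{1/2}$. Then
$r_n\le x_n+y_n$ for all $n$.
\end{lemma}
\begin{proof}
By induction, $r_{t+1}^2\le(x_{t+1}+\alpha_ty_t)^2+b_t^2\le(x_{t+1}+y_{t+1})^2$, because
$\alpha_ty_t\le y_{t+1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}

The sum defining $\gamma^2$ is $\Var(\Ep[v_Y\mid K])$, so $\gamma\le\rho$ by
\eqref{eq:contract}. A variance is at most the mean squared distance to any fixed point.
Hence
\begin{equation}\label{eq:ref}
\Var(\Ep[v_Y\mid K])\le\sum\nolimits_kp_k\Big\|\sum\nolimits_i(p^{(k)}_i-p^{(c)}_i)v_i\Big\|^2,
\end{equation}
which is at most $\Psi$ when all $\|v_i\|\le1$. The choice $\phi=1$ gives $\rc\le\rho$.
If $p^{(k)}_i\ge\bar p_i/2$ for all $k,i$, then $\phi(k,i)=\bar p_i/p^{(k)}_i$ is
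admissible and $\Ep[\phi u\mid Y]=\Ep u=0$. So $\rc=0$ in that case.

Now let $\rho>0$, take $u,v$ from \eqref{eq:pair}, and write $\osc$ for maximum minus
minimum. Since $\sum_i\bar p_iv_i^2=1$, we have $\osc(v)^2\le2/\min_i\bar p_i$. Then
\eqref{eq:ref} gives $\rho^2\le\sum_kp_k\delta_k^2\osc(v)^2\le\Psi/(2\min_i\bar p_i)$.

The remaining bound is the classical comparison with Dobrushin's coefficient
$\vartheta=\max_{k,k'}\frac12\|p^{(k)}-p^{(k')}\|_1$. By \eqref{eq:pair},
$\rho\osc(u)\le\vartheta\osc(v)$ and $\rho\osc(v)\le\osc(u)$. Multiplying these gives
\begin{equation}\label{eq:dob}
\rho^2\le\vartheta\le\max_{k\ne k'}(\delta_k+\delta_{k'}),
\end{equation}
which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $t$, condition on the past, and drop the index from $\eta_t$ and $\alpha_t$. Define
\[
W=w^K_t,\qquad g=\nabla f_Y(W),\qquad v=\Ep[g\mid Y],\qquad
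W^+=W-\eta\nabla F_K(W),\qquad \nu=\sd(W).
\]
Note that $\Ep[g\mid K]=\nabla F_K(W)$. We claim that
\begin{equation}\label{eq:step}
\sd(W^+)\le\alpha\nu+\eta\sd(\Ep[v\mid K]).
\end{equation}

\textbf{Cases (a) and (c).} Let $Z=W-\eta(g-v)$. Then
$W^+=\Ep[Z\mid K]-\eta\Ep[v\mid K]$. Conditional expectation does not increase variance,
so it suffices to show $\sd(Z)\le\alpha\nu$.

We have $\Ep[Z\mid Y]=\Ep[W\mid Y]$. Call its variance $S$. By \eqref{eq:contract},
$0\le S\le\rho^2\nu^2$. Given $Y=i$, the vector $Z$ equals $W-\eta\nabla f_i(W)$ plus a
constant. This is a $\beta$-Lipschitz function of $W$, with $\beta=1+\eta L$ in case (a)
and $\beta=1-\eta\mu$ in case (c). A variance is half the mean squared distance between two
independent copies, so $\Var(Z\mid Y)\le\beta^2\Var(W\mid Y)$. The law of total variance
now gives
\[
\Var(Z)\le S+\beta^2(\nu^2-S).
\]
In case (a), the right side is largest at $S=0$. In case (c), it is largest at
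$S=\rho^2\nu^2$. In both cases the largest value is $\alpha^2\nu^2$.

\textbf{Case (b).} Here we compare gradients at the average iterate, as \citet{patel26} do.
With $T_k(w)=w-\eta\nabla F_k(w)$,
\[
W^+=\wb_t+\big[T_K(W)-T_K(\wb_t)\big]-\eta\Ep[\nabla f_Y(\wb_t)-v\mid K]-\eta\Ep[v\mid K].
\]
The first term is constant. The second has $\|\cdot\|_\pi$-norm at most $(1-\eta\mu)\nu$.
The vector $\nabla f_Y(\wb_t)-v=\Ep[\nabla f_Y(\wb_t)-\nabla f_Y(W)\mid Y]$ is a function
of $Y$ with norm at most $L\nu$. By \eqref{eq:contract}, the third term has standard
deviation at most $\eta\rho L\nu$. This proves \eqref{eq:step}.

\textbf{Adding the noise.} The errors $\xi^k=g^k_t-\nabla F_k(w^k_t)$ are conditionally
centered and independent. They therefore add to the expected divergence exactly
\[
\eta^2\,\E\sum\nolimits_kp_k\Big\|\xi^k-\sum\nolimits_{k'}p_{k'}\xi^{k'}\Big\|^2
=\eta^2\sum\nolimits_kp_k(1-p_k)\E\|\xi^k\|^2\le\eta^2\tilde\sigma^2 .
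\]
By \eqref{eq:contract}, $\sd(\Ep[v\mid K])\le\rho\|g\|_\pi$. Also $\E\|g\|_\pi^2\le G^2$ and
$\E\nu^2=D_t$. Minkowski's inequality over the past, applied to \eqref{eq:step}, gives
\[
D_{t+1}\le\big(\alpha_t\sqrt{D_t}+\eta_t\rho G\big)^2+\eta_t^2\tilde\sigma^2 .
\]
Since $D_0=0$, Lemma~\ref{lem:rec} yields \eqref{eq:main}. Under the per-class form,
$\|v\|\le G$ for every label. Then $\sd(\Ep[v\mid K])\le\gamma G$, because $I$ vectors span
at most $I$ dimensions. The rest of the argument is unchanged.\qed

\subsection{Proof of Corollary~\ref{cor:delta}}

The first bound follows from $\gamma^2\le\Psi$. For the second, note that agents do not
interact within a round. We may therefore apply Theorem~\ref{thm:main} to a pair $k\ne k'$
with weights $\frac12$. The per-agent form gives Assumption~\ref{as:G} for the pair, and
$\alpha_t$ does not depend on the profile in the two cases considered. With
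\eqref{eq:dob}, the quantity $D^{kk'}_n=\frac14\E\|w^k_n-w^{k'}_n\|^2$ satisfies
\[
\sqrt{D^{kk'}_n}\le\sqrt{\delta_k+\delta_{k'}}\;GA_n
+\tfrac12\sqrt{\sigma_k^2+\sigma_{k'}^2}\;C_n .
\]
Summing over ordered pairs, $D_n=\sum_{k\ne k'}2p_kp_{k'}D^{kk'}_n$. Minkowski's inequality
with the weights $2p_kp_{k'}$ finishes the proof, since
$\sum_{k\ne k'}2p_kp_{k'}(\delta_k+\delta_{k'})\le4\sum_kp_k\delta_k$ and
$\sum_{k\ne k'}\frac12p_kp_{k'}(\sigma_k^2+\sigma_{k'}^2)=\tilde\sigma^2$.\qed

\subsection{Proof of Theorem~\ref{thm:free}}

For a deterministic sequence $y_t$, put $r_t^2=\E\sum_kp_k\|w^k_t-y_t\|^2\ge D_t$ and
$c_t=\|y_t-\eta\nabla F_K(y_t)-y_{t+1}\|_\pi$. Gradient steps on $F_k$ are non-expansive, so
$r_{t+1}^2\le(r_t+c_t)^2+\eta^2\sigma^2$. Lemma~\ref{lem:rec} gives
\[
\sqrt{D_n}\le\|w_0-y_0\|+\sum\nolimits_{t<n}c_t+\eta\sigma\sqrt n .
\]
The choice $y_t\equiv0$ has $c_t\le\eta\zeta$ and proves the bound with last term $B$.

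Next let $y_t$ be gradient descent on $F$ from $w_0$, a comparison also made by
\citet{zhao}. Put $\epsilon_t=F(y_t)-F^*$. By \eqref{eq:contract} and \eqref{eq:self},
\[
c_t=\eta\sd\big(z_K+\Ep[\nabla h_Y(y_t)\mid K]\big)\le\eta\zeta+\eta\rho\sqrt{2L\epsilon_t}.
\]
By \eqref{eq:self} and $\eta\le1/L$, we have $\|y_{t+1}\|^2\le\|y_t\|^2-2\eta\epsilon_t$.
Hence $2\eta\sum_{t<n}\epsilon_t\le B^2$, and each $\epsilon_t\le LB^2/2$. Together these
give $2\eta\sum_{t<n}\epsilon_t\le B^2\min\{1,\ell\}$. By Cauchy--Schwarz,
\[
\sum\nolimits_{t<n}\eta\sqrt{2L\epsilon_t}
\le\Big(\ell\cdot2\eta\sum\nolimits_{t<n}\epsilon_t\Big)^{1/2}\le B\min\{\sqrt\ell,\ell\},
\]
which proves the other two bounds.\qed

\subsection{Proof of Lemma~\ref{lem:avg}}

Let $\phi$ attain the minimum defining $\rc$, let $W=w^K$, and put
$m_i=\Ep[\phi W\mid Y=i]$. Jensen's inequality, $\phi\le2$ and $h_i\ge0$ give
$h_i(m_i)\le2\Ep[h_i(W)\mid Y=i]$. Therefore
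\[
\sum\nolimits_i\bar p_ih_i(m_i)\le2\sum\nolimits_kp_kH_k(w^k).
\]
Also $m_i-\wb=\Ep[\phi\,(W-\wb)\mid Y=i]$, and $W-\wb$ is a centered function of $K$. The
definition of $\rc$, applied to each coordinate, gives
$\sum_i\bar p_i\|m_i-\wb\|^2\le\rc^2\Var(W)$. Finally, smoothness, Young's inequality and
\eqref{eq:self} give
\[
h_i(\wb)\le h_i(m_i)+\tfrac1{2L}\|\nabla h_i(m_i)\|^2+L\|\wb-m_i\|^2
\le2h_i(m_i)+L\|\wb-m_i\|^2 .
\]
Multiply by $\bar p_i$ and sum over $i$.\qed

\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:sc}}

Fix a round. Put $e_t=\E F(\wb_t)-F^*$, $\Delta_t=\E\sum_kp_kH_k(w^k_t)$, and
\[
J=\eta\sum\nolimits_{t<E}e_t,\qquad M=\max_{t\le E}D_t,\qquad
P=\E\|\wb_0\|^2-\E\|\wb_E\|^2,\qquad q=\te^2s^2 .
\]
These quantities are finite by Assumptions~\ref{as:L} and~\ref{as:var}. The learning rate
satisfies $\eta L\le\frac14$ and $\rc^2L\te\le\frac1{16}$. Since $E\ge2$, we have
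$E\eta^2(2\zeta^2+\sigma^2)\le q$.

\textbf{One step.} By \eqref{eq:self},
$\E\sum_kp_k\|g^k_t\|^2\le4L\Delta_t+2\zeta^2+\sigma^2$. Let $y$ be any point determined by
the past. Convexity of $H_k$ and $\sum_kp_kz_k=0$ give
\[
\E\sum\nolimits_kp_k\langle\nabla F_k(w^k_t),w^k_t-y\rangle
\ge\Delta_t-\E[F(y)-F^*]+\E\sum\nolimits_kp_k\langle z_k,w^k_t-\wb_t\rangle .
\]
The last term is at least $-\zeta\sqrt{D_t}$. Expanding the square, we obtain
\begin{equation}\label{eq:one}
\begin{split}
\E\sum\nolimits_kp_k\|w^k_{t+1}-y\|^2\le{}&\E\sum\nolimits_kp_k\|w^k_t-y\|^2
+2\eta\E[F(y)-F^*]\\
&-\eta\Delta_t+2\eta\zeta\sqrt{D_t}+\eta^2(2\zeta^2+\sigma^2).
\end{split}
\end{equation}
For $y=\wb_t$, the left side is at least $D_{t+1}$. Summing over $t$ gives
$M\le2J+2\sqrt{qM}+q$. Since $2\sqrt{qM}\le M/2+2q$,
\begin{equation}\label{eq:M}
M\le4J+6q .
\end{equation}
For $y=0$, we sum \eqref{eq:one} and use $\|\wb_E\|^2\le\sum_kp_k\|w^k_E\|^2$. This gives
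\begin{equation}\label{eq:Delta}
\eta\sum\nolimits_{t<E}\Delta_t\le P+2\sqrt{qM}+q .
\end{equation}

\textbf{Case 1: $L\te>1/12$.} Lemma~\ref{lem:avg} gives $e_t\le4\Delta_t+\rc^2LD_t$. We use
\eqref{eq:Delta}, then $8\sqrt{qM}\le M/16+256q$, and then \eqref{eq:M}:
\[
J\le4P+8\sqrt{qM}+4q+\tfrac{M}{16}\le4P+260q+\tfrac M8\le4P+261q+\tfrac J2 .
\]
Hence $J\le8P+522q$.

\textbf{Case 2: $L\te\le1/12$.} We follow the usual analysis of the average iterate
\citep{stich,koloskova}. Let $\bar g=\sum_kp_k\nabla F_k(w^k_t)=\sum_kp_k\nabla H_k(w^k_t)$.
Convexity and smoothness give
$\langle\nabla H_k(w^k_t),\wb_t\rangle\ge H_k(\wb_t)-\frac L2\|w^k_t-\wb_t\|^2$. Thus
$\E\langle\bar g,\wb_t\rangle\ge e_t-\frac L2D_t$. Comparing $\bar g$ with
$\nabla F(\wb_t)$ gives $\E\|\bar g\|^2\le4Le_t+2L^2D_t$. Therefore
\[
\E\|\wb_{t+1}\|^2\le\E\|\wb_t\|^2-\eta e_t+\tfrac32\eta LD_t+\eta^2\bar\sigma^2 .
\]
Summing and using \eqref{eq:M}, we get $J\le P+J/2+9L\te q+\eta\te\bar\sigma^2$. Hence
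$J\le2P+18L\te q+2\eta\te\bar\sigma^2$.

\textbf{Summing over rounds.} The same case applies in every round. For the analysis only,
run one extra round. The points averaged in $\hat w$ are then among the points
$\wb_0,\dots,\wb_{E-1}$ of $R+1\le2R$ rounds. By convexity,
$\te R\,(\E F(\hat w)-F^*)$ is at most the sum of $J$ over these rounds. The terms $P$
telescope to at most $B^2$. This proves \eqref{eq:fixed}.

\textbf{Tuning.} With the convention $1/0=\infty$, take
\[
\eta=\min\Big\{\frac1{16L(1+E\rc^2)},\ \frac{B}{\bar\sigma\sqrt{ER}},\ \frac{\te_0}{E}\Big\},
\qquad
\te_0=\max\Big\{\frac{B}{s\sqrt R},\Big(\frac{B^2}{Ls^2R}\Big)^{1/3}\Big\}.
\]
The last term of $\mathcal R$ equals $B^2/(\te_0R)$. So $B^2/(\te R)\le16\mathcal R$, and
clearly $\eta\bar\sigma^2\le\mathcal R$. If $s>0$, both candidates for $\te_0$ satisfy
$\te_0s^2\min\{1,L\te_0\}\le B^2/(\te_0R)$. The last term of \eqref{eq:fixed} increases with
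$\te$, so it is also at most $\mathcal R$. This proves Theorem~\ref{thm:rate}.

\textbf{Restarts.} The proof used only $\E\|w_0-w^*\|^2\le B^2$ at the start. If $F$ is
$\mu$-strongly convex and the current expected error is at most $2\varepsilon'$, we may take
$B^2=4\varepsilon'/\mu$. By \eqref{eq:rate}, the error falls to $\varepsilon'$ after
\[
O\Big(1+\frac L\mu\Big(\frac1E+\rc^2\Big)+\frac{\bar\sigma^2}{\mu E\varepsilon'}
+\min\Big\{\frac{s^2}{\mu\varepsilon'},\frac{s\sqrt L}{\mu\sqrt{\varepsilon'}}\Big\}\Big)
\]
rounds. Summing over $\varepsilon'=\varepsilon_0/2,\varepsilon_0/4,\dots$ until
$\varepsilon'\le\varepsilon$ proves Corollary~\ref{cor:sc}.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

If $\rho=0$, zero losses suffice for (i) and (ii). Otherwise take $u,v$ from
\eqref{eq:pair}.

\textbf{Part (i).} The upper bounds are case (c) of Theorem~\ref{thm:main} with $\mu=0$.
The losses $f_i(x)=-Gv_ix$ satisfy Assumption~\ref{as:G}, and $F_k'=-G\rho u_k$. With
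independent additive noise of variance $\sigma_k^2$,
\[
D_n=\rho^2G^2\Big(\sum\nolimits_{t<n}\eta_t\Big)^2+\tilde\sigma^2\sum\nolimits_{t<n}\eta_t^2 .
\]
This equals the square of the right side of \eqref{eq:main} when $\tilde\sigma=0$, and it is
always at least half of that square. For the per-class form, use
$f_i(x)=-G\langle v_i,x\rangle$ with vectors $v_i$ that attain $\gamma$.

\textbf{Part (ii).} Let $f_i(x)=-\frac L2x^2-bv_ix$ with $b=G/\sqrt{1+\rho^2\Pi^2}$, and
start at $0$. Then $w^k_{t+1}=(1+\eta_tL)w^k_t+\eta_tb\rho u_k$. Hence
$w^k_n=b\rho u_kA_n$ and $D_n=b^2\rho^2A_n^2$. It remains to check Assumption~\ref{as:G}.
With $\Pi_t=\prod_{j<t}(1+\eta_jL)$, induction gives $Lw^k_t=b\rho u_k(\Pi_t-1)$. Since
$\Ep[uv]=\rho$, for $t\le n$ we have
\[
\Ep\big[f_Y'(w^K_t)^2\big]=b^2\big(\rho^2(\Pi_t-1)^2+2\rho^2(\Pi_t-1)+1\big)
=b^2(1-\rho^2+\rho^2\Pi_t^2)\le G^2 .
\]

\textbf{Part (iii).} The linear losses of part (i) with $G=\zeta/\rho$ have $F\equiv0$ and
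dissimilarity $\zeta$. They give $D_n\ge\eta^2n^2\zeta^2+\eta^2n\sigma^2/2$, which matches
the first two terms.

For the last term, work with $(x,y)\in\mathbb{R}^I\times\mathbb{R}$ and exact gradients. Set
\[
f_i(x,y)=\tfrac L4(x_i+\theta y)^2,\qquad \theta^2=\min\{1,\max\{1/\ell,1/m\}\},
\]
and start at $(0,B)$. These losses are convex and $L$-smooth, and all are minimized at
$w^*=0$. For each agent, the residuals $x_i+\theta y$ of its $m$ labels are equal. Each step
multiplies them by $1-a$, where $a=\frac{\eta L}2(\frac1m+\theta^2)\le1$. After $n$ steps,
the agent has $x_i=0$ outside its label set and $x_i=-X$ inside it, where
\[
X=\frac{\theta B}{1+m\theta^2}\big(1-(1-a)^n\big)\ge\frac{B}{2m\theta}\cdot\frac{\min\{1,\ell\}}3 .
\]
Here we used $m\theta^2\ge1$, $an\ge\frac12\min\{1,\ell\}$, and $1-e^{-r/2}\ge r/3$ on
$[0,1]$. Each label is held by half of the agents, so
\[
D_n=2m\cdot\frac{X^2}4\ge\frac{B^2\min\{1,\ell\}^2}{72\,m\theta^2}
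=\frac{B^2}{72}\min\Big\{\frac{\ell^2}m,\frac\ell m,1\Big\}.
\]
Since $1/m\ge\rho^2$, one of the two instances attains the bound up to a universal
constant.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $T=ER$ and $\te=\eta E$. We give one instance for each term, and take the worst of
them. Gradients are exact unless stated otherwise.

Suppose first that $\eta\ge3/L$. Let all $f_i(x)=Lx^2/2$, and start at $B$. With
$a=\eta L-1\ge2$,
\[
|\hat w|=\frac{a\,|1-(-a)^T|}{(a+1)T}\,B\ge\frac23B ,
\]
so the error is at least $2LB^2/9$. From now on, assume $\eta<3/L$.

\textbf{Instance 1 (slow progress).} Let all $f_i(x)=\lambda x^2/2$ with
$\lambda=\min\{L,1/(2\eta T)\}$, and start at $B$. All iterates are at least $B/2$. The
error is therefore at least
\begin{equation}\label{eq:slow}
\frac1{16}\min\Big\{LB^2,\frac{B^2}{\te R}\Big\}\ \ge\ \frac{LB^2}{48ER}.
\end{equation}

\textbf{Instance 2 (private labels).} We adapt the rank-one quadratics of
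\citet{patel24,patel25}. Let
$f_{1,2}(x,y)=\frac L6(\pm x\cos\theta+y\sin\theta)^2$ and $f_3=0$, with
$\sin^2\theta=1/(2R)$. All three are minimized at $w^*=0$. Start at $(0,B)$. In a round that
begins at $(0,y)$,
\[
\wb_n=\big(0,\ y(1-c_n\sin^2\theta)\big),\qquad c_n=1-(1-\eta\omega L/3)^n\in[0,1].
\]
Hence $\hat w=(0,\hat y)$ with $\hat y\ge B(1-\frac1{2R})^R\ge B/2$. The error is
$\frac{\omega L}6\hat y^2\sin^2\theta\ge\omega LB^2/(48R)$.

\textbf{Instance 3 (noise).} This is the standard two-point argument. Let $\sigma>0$, and
let all $f_i(x)=\frac\lambda2(x\mp B)^2$ with a common sign, where
$\lambda=\min\{L,\sigma/(2B\sqrt{NT})\}$. Start at $0$ and add $\mathcal N(0,\sigma^2)$ noise
to each gradient. The two laws of the $NT$ observed gradients have Kullback--Leibler
divergence $2NT\lambda^2B^2/\sigma^2\le\frac12$. By Pinsker's inequality, their total
variation distance is at most $\frac12$. So for one of the signs, $|\hat w-w^*|\ge B$ with
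probability at least $\frac14$. The error is then at least
$\lambda B^2/8\ge\frac1{16}\min\{LB^2,\bar\sigma B/\sqrt{ER}\}$.

\textbf{Instance 4 (drift).} Following \citet{woodwortha} and \citet{glasgow}, we use a
piecewise quadratic. Let $s>0$, write $x_+=\max\{x,0\}$, and set
\[
\lambda=\min\{L/3,1/\te\},\qquad b=\lambda s\te/96,\qquad F(x)=\tfrac\lambda2x_+^2-bx .
\]
Take $f_{1,2}(x)=F(x)\mp\zeta x/\omega$ and $f_3=F$, and add $\mathcal N(0,\sigma^2)$ noise.
Then $F_k(x)=F(x)\mp\zeta x$, and the minimizer of $F$ is $w^*=b/\lambda=s\te/96$.

Condition on a round starting at $x$. The iterate of a uniformly random agent is
\[
W_n=x+\eta bn+\eta S_n-Q_n,\qquad Q_n=\eta\lambda\sum\nolimits_{j<n}(W_j)_+ ,
\]
where $S_n$ is the sum of $\pm\zeta n$, with a fair sign, and an independent
$\mathcal N(0,n\sigma^2)$ variable. For $j\le E$, the variable $S_j$ is symmetric and
$\E|S_j|\ge\max\{\zeta j,\sigma\sqrt{2j/\pi}\}\ge js/2$. Hence
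\[
\E(x+\eta S_j)_+=\tfrac12\big(x+\E|x+\eta S_j|\big)\ge\tfrac12\big(x+\eta\E|S_j|\big)
\ge\tfrac x2+\tfrac{\eta js}4 .
\]
For $j<n$ we have $(W_j)_+\ge(x+\eta S_j)_+-Q_n$. Since $\eta\lambda n\le1$, it follows that
$2Q_n\ge\eta\lambda\sum_{j<n}(x+\eta S_j)_+$. Taking expectations and using
$\eta\lambda s=96b/E$, we obtain
\[
\E[\wb_n\mid x]\le\Big(1-\frac{\eta\lambda n}4\Big)x+\beta_n,\qquad
\beta_n=\eta bn\Big(1-\frac{6(n-1)}E\Big).
\]
Because $E\ge2$,
\[
\beta_E\le0,\qquad
\frac1E\sum_{n=1}^E\beta_n=\eta b\,\frac{E+1}2\Big(1-\frac{4(E-1)}E\Big)\le-\frac{\te b}2 .
\]
Suppose the run starts at $x_0\ge0$. By induction, every round starts at a point with mean
at most $x_0$. Therefore $\E\hat w\le x_0-\te b/2$. We now apply Jensen's inequality, noting
that $F$ decreases to the left of $w^*$.
\begin{itemize}
\item If $L\te\ge3$, then $\lambda=1/\te$ and $w^*=\te b$. Start at $x_0=w^*$. Then
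$\E\hat w\le w^*/2$, and the error is at least $\lambda(w^*)^2/8$.
\item If $L\te<3$, then $\lambda=L/3$. Shrink $\zeta$ and $\sigma$ in the construction by a
common factor, if necessary, so that $w^*=\min\{B,s\te/96\}$ for the original $s$. Start at
$x_0=0$. Then $\E\hat w\le0$, and the error is at least $\lambda(w^*)^2/2$.
\end{itemize}
In both cases, the error is at least a universal constant times
\begin{equation}\label{eq:drift}
\min\big\{LB^2,\ \te s^2\min\{1,L\te\}\big\}.
\end{equation}

\textbf{Combining the instances.} A maximum is at least any weighted geometric mean, so
\[
\max\Big\{\frac{B^2}{\te R},\ \te s^2\Big\}\ge\frac{sB}{\sqrt R},\qquad
\max\Big\{\frac{B^2}{\te R},\ L\te^2s^2\Big\}\ge\frac{(Ls^2B^4)^{1/3}}{R^{2/3}} .
\]
Thus \eqref{eq:slow} and \eqref{eq:drift} together give the last term of $\mathcal R$, capped
at $LB^2$. Instances 1 to 3 give the remaining terms.\qed

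\end{document}
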